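\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\hK}{\widehat{K}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}

\title{\LARGE \bf The Kron Reduced Hypergraph of a Nonlinear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary and sufficient condition is given for a nonlinear resistor network to be equivalent to a resistor network on its boundary nodes. For any prescribed smooth passive characteristics, and almost all edge gains, the condition is shown to be combinatorial: no block containing a nonlinear edge may have more than two terminals. More strongly, such a block with $k\geq 3$ terminals reduces to a $k$-terminal element that is not a sum of elements with fewer terminals. For uniformly convex trees, reducibility is decided for every choice of gains.
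\end{abstract}

\section{Introduction}
\label{sec1}
A circuit is often accessible only at some of its nodes, the boundary nodes, while no external current enters at the remaining, central, nodes. If all edges are linear resistors, the central nodes can be removed: there is a resistor network on the boundary nodes alone with the same relation between boundary potentials and currents. This is Kron reduction \cite{kron,vds10,doerfler}.

Van der Schaft, Besselink and Huijzer \cite{sbh} extended Kron reduction to edges with nonlinear, strictly increasing characteristics. They assume that the central potentials can be solved for globally, and that the reduced graph does not depend on the operating point. They then prove that a reduced nonlinear network exists if the reduced graph has no cycles, or if an auxiliary matrix function is a Hessian. They ask for checkable conditions that would replace the second assumption and the Hessian condition.

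This paper answers these questions, and determines what takes the place of the reduced network when it does not exist. The two assumptions are easily disposed of, and an elementary argument gives a condition for reducibility that is necessary as well as sufficient (Theorem \ref{thmone}). The difficulty lies in finding out which networks satisfy it. To state the answer, merge all boundary nodes into one, and consider the blocks (biconnected components) of the resulting graph. Call a block \emph{essential} if it contains a nonlinear edge and meets at least three of the original boundary nodes. A network without essential blocks is reducible, whatever the cycles of its reduced graph.

The main result, Theorem \ref{thmtwo}, is a strong converse. Fix any graph and any smooth passive characteristics, and multiply each characteristic by a positive gain. Then, outside a closed null set of gains, every essential block couples \emph{all} of its terminals at once. Thus the outcome of Kron reduction is a hypergraph, which can be read off from the graph and the positions of the nonlinear edges. The characteristics themselves need not be generic. They may all be equal, or all but one may be linear.

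Section \ref{sec2} contains these results, and ends with the case of trees, where no gains have to be excluded (Theorem \ref{thmthree}). Section \ref{sec3} treats resistor and memristor networks, with examples showing that exceptional gains do occur. Section \ref{sec4} lists what remains open. Two computations are deferred to the Appendix.

\begin{remark}
The closest work besides \cite{sbh} is the following. For power-law characteristics, Klimm, Pfetsch, Raber and Skutella \cite{klimm} (gas networks) and Chen \cite{chen} (all nonlinear exponents) construct three-terminal networks that are not equivalent to any small network \emph{with the same power law}. Their replacement networks may keep central nodes. Here no central nodes are kept, but the graph is arbitrary, the given characteristics are general, and the replacing elements are unrestricted. For the star with three edges, reducibility is a functional equation whose local solutions were classified by Adler \cite{adler} in a study of integrable lattices. Mixed derivatives serve as a certificate of non-pairwise coupling in work of Kuehn and Murphy \cite{kuehn} on adaptive networks. Finally, networks with fixed characteristics and adjustable gains are the model used for learning in resistive circuits in \cite{waarde}.
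\end{remark}

\section{Nonlinear Kron reduction}
\label{sec2}
\subsection{The linear case}
\label{linear}
Let $\Gamma$ be a connected directed graph with $n$ nodes, $m$ edges and incidence matrix $D$. Parallel edges are allowed. The nodes are divided into a set $B$ of at least two boundary nodes and a set $C$ of central nodes, with corresponding row blocks $D_B,D_C$. Potentials $z=(z_C,z_B)$ give voltages $y=D^\top z$. By connectedness $D_C^\top$ is injective. A \emph{flow} is a vector $I\in\ker D_C$.

Let $W$ be positive diagonal and $L=DWD^\top$. The Schur complement $\widehat L=L_{BB}-L_{BC}L_{CC}^{-1}L_{CB}$ is a Laplacian matrix, and $z_B^\top\widehat Lz_B=\min_{z_C}z^\top Lz$. For $i\neq j$, the entry $\widehat L_{ij}$ is negative if $i$ and $j$ are joined by a path all of whose interior nodes are central, and is zero otherwise; see \cite{vds10,doerfler}. The pairs so joined are the edges of the \emph{Kron reduced graph}. This graph is connected and does not depend on $W$.

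\subsection{Reducible networks}
\begin{definition}
\label{nonnet}
A \emph{nonlinear network} is a graph as above with, for each edge $e$, a $C^2$ function $G_e:\mR\to\mR$ whose derivative $g_e=G_e'$, the \emph{characteristic}, satisfies $g_e'>0$.
\end{definition}
Positivity of the second derivative is the sense in which strong convexity is used in \cite{sbh}; it admits the diode $g_e(y)=e^y-1$. If $\inf g_e'>0$ for all $e$, the network is called \emph{uniformly convex}. With $K(z)=\sum_eG_e(y_e)$, the current law at the central nodes reads
\begin{equation}
\label{constraint}
\frac{\partial K}{\partial z_C}(z)=D_C\,g(y)=0 .
\end{equation}
The following is a standard fact about monotone networks; compare \cite{desoer} and \cite[Lemma 2]{waarde}.

\begin{lemma}
\label{solv}
Suppose that \eqref{constraint} has a solution for one value of $z_B$, or that every $g_e$ has a zero. Then for every $z_B$ it has a unique solution $z_C(z_B)$, which minimizes $K(\cdot,z_B)$.
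\end{lemma}
\begin{proof}
In both cases there is a flow $I$ with $I_e\in g_e(\mR)$ for all $e$. Then
\[
K(z)=\sum_e\big(G_e(y_e)-I_ey_e\big)+I^\top D_B^\top z_B .
\]
Each summand is strictly convex and has a critical point, so it tends to $+\infty$ as $|y_e|\to\infty$. Since $D_C^\top$ is injective, $K(\cdot,z_B)$ is strictly convex and coercive.
\end{proof}

Such networks will be called \emph{solvable}. They include all uniformly convex ones. For a solvable network put $\hK(z_B)=\min_{z_C}K(z_C,z_B)$. This function is invariant under adding a constant to all potentials. Its gradient is the vector $D_Bg(y)$ of boundary currents, so by the implicit function theorem $\hK$ is as smooth as the $G_e$. As shown in \cite{sbh}, its Hessian is the matrix $\widehat L$ belonging to $W=\diag g_e'(y_e)$. Hence, by Section \ref{linear}, \emph{the reduced graph never depends on $z_B$}.

Write $\partial_i=\partial/\partial z_i$ for $i\in B$. The vector $h^i=\partial_iy$ is the $i$-th column of $D_B^\top-D_C^\top L_{CC}^{-1}L_{CB}$, and $\partial_i\partial_j\hK=(h^i)^\top Wh^j$. Each $Wh^j$ is a flow, while derivatives of $h^i$ lie in $\im D_C^\top$, which is orthogonal to all flows. So if the $G_e$ are $C^3$, then
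\begin{equation}
\label{third}
\partial_i\partial_j\partial_l\hK=\sum_e g_e''(y_e)\,h_e^ih_e^jh_e^l .
\end{equation}
Call the network \emph{reducible} if $\hK$ is the function $K$ of a nonlinear network with node set $B$.

\begin{theorem}
\label{thmone}
For a solvable network the following are equivalent.
\begin{enumerate}
\item[(i)] The network is reducible.
\item[(ii)] $\hK$ is a sum of functions of at most two potentials each.
\item[(iii)] For all $i\neq j$, the function $w_{ij}=-\partial_i\partial_j\hK$ depends only on $z_i,z_j$.
\end{enumerate}
If the $G_e$ are $C^3$, they are also equivalent to the vanishing of \eqref{third} for all distinct $i,j,l$ and all $z_B$. When they hold, $\hK=\sum\widehat G_{ij}(z_i-z_j)$, summed over the edges of the Kron reduced graph, where $\widehat G_{ij}''(z_i-z_j)=w_{ij}>0$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Under (ii), every mixed finite difference of $\hK$ in three distinct variables $z_i,z_j,z_l$ vanishes. Dividing by the steps in $z_i,z_j$ and letting these tend to zero gives (iii).

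Assume (iii). By shift invariance $w_{ij}$ is a continuous function of $z_i-z_j$. It is positive on the edges of the Kron reduced graph and zero for other pairs. Integrate it twice to obtain $\widehat G_{ij}$. The Hessian of $\hK-\sum\widehat G_{ij}(z_i-z_j)$ has zero off-diagonal entries and zero row sums, so this function is affine. It is also shift invariant. Since the reduced graph is connected, it is a constant plus a linear combination of the edge voltages $z_i-z_j$, and can be absorbed in the $\widehat G_{ij}$. This gives (i). In the $C^3$ case, the vanishing of \eqref{third} restates (iii).
\end{proof}

\subsection{Blocks}
Let $\Gamma^\circ$ be obtained from $\Gamma$ by merging all boundary nodes into one node $o$. Two edges belong to the same \emph{block} if they are equal or lie on a common cycle of $\Gamma^\circ$, orientations being ignored. The \emph{terminals} of a block $b$ are the boundary nodes of $\Gamma$ incident with its edges. They form a set $S_b$.

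\begin{definition}
A block $b$ is \emph{essential} if $|S_b|\geq3$ and $g_e$ is not affine for some $e\in b$.
\end{definition}

The flows form the cycle space of $\Gamma^\circ$, which is the direct sum of the cycle spaces of the blocks. Its orthogonal complement $\im D_C^\top$ therefore splits over the blocks too. As $\hK(z_B)$ is the minimum of $\sum_eG_e(y_e)$ over $y\in D_B^\top z_B+\im D_C^\top$, it follows that
\begin{equation}
\label{split}
\hK(z_B)=\sum_b\hK_b(z_{S_b}),\qquad \hK_b=\min_{z_C}\sum_{e\in b}G_e(y_e).
\end{equation}
If $|S_b|\le1$, then $\hK_b$ is constant. Any other block is itself a solvable network with boundary $S_b$. If it is not essential, then $\hK_b$ is a quadratic polynomial or depends on two potentials, so the block is reducible by Theorem \ref{thmone}. Only the essential blocks remain. They will be studied through their subtrees.

\begin{lemma}
\label{tree}
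If $|S_b|\geq3$, every edge $e$ of $b$ lies in a \emph{terminal tree}, that is, a subtree of $\Gamma$ with edges in $b$ whose set of leaves is $S_b$.
\end{lemma}
\begin{proof}
Since $o$ is not a cut node of $b$, the central nodes of $b$ induce a connected subgraph of $b$. A cycle of $b$ through $e$ and $o$ gives a path $P$ in $\Gamma$ between terminals $i,j$, possibly equal, whose interior is nonempty and central. If $i=j$, follow a path from another terminal through central nodes until it first meets the interior of $P$. The meeting point cuts $P$ in two; keep the new path and the part containing $e$. So we may assume $i\neq j$. Now attach the remaining terminals one at a time, each by a path through central nodes that stops at the first central node of the tree built so far.
\end{proof}

\subsection{Essential blocks do not split}
For a vector of \emph{gains} $t\in(0,\infty)^m$, let $K_t$ and $\hK_t$ belong to the network with edge functions $t_eG_e$. The essential blocks do not depend on $t$.

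\begin{assumption}
\label{ass}
Either all $g_e$ are $C^\infty$ and passive, meaning $g_e(0)=0$, or all $g_e$ are real analytic and each has a zero.
\end{assumption}

Under this assumption the network is solvable for all $t$, and the solution is smooth in $(t,z_B)$. Up to and including Proposition \ref{prop}, we suppose that Assumption \ref{ass} holds and that \emph{the network is a single block with $B=\{1,\dots,k\}$, $k\geq3$}. Put
\[
T=\{t\in(0,\infty)^m:\ \partial_1\cdots\partial_k\hK_t(z_B)=0\text{ for all }z_B\}.
\]
This set is closed in $(0,\infty)^m$. The aim is to show that it is null unless all $g_e$ are affine.

\begin{lemma}
\label{nonzero}
For almost all $(t,z_B)$, the solution satisfies $g_e(y_e)\neq0$ for all $e$.
\end{lemma}
\begin{proof}
The gradient of a smooth function vanishes almost everywhere on a level set. Hence, outside a null set of $(t,z_B)$, each $y_e$ with $e\in Z=\{e:g_e(y_e)=0\}$ has zero gradient. Differentiating the constraint gives
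\[
\frac{\partial y_e}{\partial t_f}=-R_{ef}\,g_f(y_f),\qquad R=D_C^\top L_{CC}^{-1}D_C .
\]
Thus $R_{ef}=R_{fe}=0$ for $e\in Z$, $f\notin Z$. Since $\ker R=\ker D_C$, the restriction of any flow to $Z$ is again a flow. This is false for the unit flow around a cycle of $\Gamma^\circ$ that meets both $Z$ and its complement. As there is only one block, $Z$ is empty or contains all edges. The latter is impossible, because $z_1-z_2$ is a signed sum of voltages and has nonzero gradient.
\end{proof}

The dependence of $\hK_t$ on $t$ is not explicit. It becomes rational if the potentials are frozen and the \emph{currents} are varied. Let $z\in\mR^n$ be such that all $g_e(y_e)\neq0$, let $I$ be any flow, and set
\begin{equation}
\label{gains}
t_e=I_e/g_e(y_e).
\end{equation}
These gains may be negative or zero, but $z$ satisfies the constraint for $K_t$. If $L_{CC}=\partial^2K_t/\partial z_C^2$ is invertible at $z$, the implicit function theorem defines $\hK_t$ near $z_B$ as a critical value. Implicit differentiation expresses $\partial_1\cdots\partial_k\hK_t(z_B)$ as a polynomial in the numbers $t_eg_e^{(r)}(y_e)$, divided by a fixed power of $\det L_{CC}$. Call the numerator $N(z,I)$. It is smooth in $z$ and polynomial in $I$.

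Let $\mathcal U$ be the open set of pairs $(z,I)\in\mR^n\times\ker D_C$ with $I_eg_e(y_e)>0$ for all $e$, and let
\[
A=\{z:\ (z,I^*)\in\mathcal U\text{ for some }I^*,\text{ and }N(z,I)=0\text{ for all flows }I\}.
\]

\begin{lemma}
\label{density}
For almost all $(t,z_B)\in T\times\mR^k$, the solution $z$ lies in $A$ and is a Lebesgue density point of $A$.
\end{lemma}
\begin{proof}
The map $(z,I)\mapsto(t,z_B)$ given by \eqref{gains} is a diffeomorphism of $\mathcal U$ onto the set where all currents are nonzero; its inverse consists in solving the network. This set has full measure by Lemma \ref{nonzero}. The preimage of $T\times\mR^k$ lies in $\{N=0\}$. If $(z,I)\in\mathcal U$ and $z\notin A$, then $N(z,\cdot)$ is a nonzero polynomial, and its zero set is null. Also, almost every point of $A$ is a density point. The claim follows from Fubini's theorem.
\end{proof}

\begin{lemma}
\label{restrict}
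Let $z\in A$, and let $I$ be a flow supported on a terminal tree $Y$. Give $Y$ the gains \eqref{gains}, and suppose that its Hessian with respect to its own central nodes is invertible at $z$. Then the local critical value $\hK_Y$ of $Y$ satisfies $\partial_1\cdots\partial_k\hK_Y(z_B)=0$.
\end{lemma}
\begin{proof}
Take $(z,I^*)\in\mathcal U$, with gains $t^*>0$. The flow $I+\varepsilon I^*$ has gains $t+\varepsilon t^*$. At a central node outside $Y$, the constraint equation is $\varepsilon$ times the one for $t^*$. Divide it by $\varepsilon$. The resulting system is smooth in $\varepsilon$, and $z$ solves it for every $\varepsilon$. At $\varepsilon=0$ its Jacobian is block triangular. The diagonal blocks are the Hessian of $Y$ and a principal submatrix of the positive definite matrix $\partial^2K_{t^*}/\partial z_C^2$. So the local solution, and the value of $K_{t+\varepsilon t^*}$ on it, are jointly smooth in the boundary potentials and $\varepsilon$. At $\varepsilon=0$ this value is $\hK_Y$. For small $\varepsilon\neq0$ its mixed derivative at $z_B$ vanishes, since $z\in A$. Let $\varepsilon\to0$.
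\end{proof}

The information contained in these identities is expressed by the smooth functions
\begin{equation}
\label{rho}
\rho_e=\frac{g_e}{g_e'},\qquad \sigma_e=\frac{g_e^2\,g_e''}{(g_e')^3}.\qquad\text{Note that}\quad \rho_e'=1-\frac{g_e\,g_e''}{(g_e')^2}.
\end{equation}

\begin{lemma}
\label{local}
Let $z^*\in A$ be a density point of $A$ with $\rho_e'(y_e^*)\neq0$ for all $e$. Then the Taylor series of every $\sigma_e$ at $y_e^*$ is constant.
\end{lemma}
\begin{proof}
Fix an edge $e_0$ and a terminal tree $Y$ containing it. Among the nodes of degree at least three in $Y$, let $u$ be one nearest to $e_0$. Let $Y_1,\dots,Y_d$, $d\geq3$, be the branches of $Y$ at $u$. Orient $Y$ so that $y_e$ is the potential at the end far from $u$ minus that at the near end. Reversing an edge replaces $g_e(y)$ by $-g_e(-y)$, and likewise for $\rho_e,\sigma_e$, so this is harmless.

\emph{Step 1: the branches.} Let $I^j$ be the current in $Y_j$ that carries one unit to $u$, in equal shares from the terminals in $Y_j$. For $z$ near $z^*$, give $Y_j$ the gains $I^j_e/g_e(y_e)$. Keeping these gains fixed, eliminate the central nodes of $Y_j$ other than $u$. This gives a local critical value $F_j$, a function of the potential $x$ at $u$ and of the terminal potentials. At $z$ we have $\partial_xF_j=-1$. Define $p_j,q_j$ by
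\[
\partial_x^2F_j=1/p_j,\qquad \partial_x^3F_j=-q_j/p_j^3\qquad\text{at }z .
\]
Equivalently, if lowering $x$ by $v(J)$ draws the current $J$ from the branch, then $p_j=v'(1)$ and $q_j=-v''(1)$. These numbers are functions of the voltages in $Y_j$, and are computed recursively by three rules.
\begin{itemize}
\item A single edge has $(p,q)=(\rho_e,\sigma_e)$.
\item In a series connection the pairs $(p,q)$ add.
\item Parallel subtrees carrying fractions $\theta_l>0$ of the current give $(1/p,\,q/p^3)=\sum_l\theta_l\,(1/p_l,\,q_l/p_l^3)$.
\end{itemize}

The differential conductances in $Y_j$ are $I_e^j/\rho_e$. Hence the following are rational functions of the $\rho_e$: the determinants needed for these eliminations, the numbers $p$ of the subtrees, the differences $p_j-p_l$ for $j\neq l$, and $\partial_x\partial_iF_j$ for terminals $i$ in $Y_j$. None is identically zero. Indeed, for positive $\rho_e$ the determinants, resistances and transfer conductances are those of a linear resistor tree, and $p_j,p_l$ are homogeneous of degree one in disjoint sets of variables. Since $(y_e)_{e\in Y}\mapsto(\rho_e)_{e\in Y}$ is a local diffeomorphism, all these quantities are finite and nonzero at almost every $z$ near $z^*$. Call such points \emph{regular}.

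Let $\mF$ be the fraction field of the ring of formal power series in the independent variables $y_e-y_e^*$, $e\in Y$. A nonzero polynomial in the $\rho_e$ has a nonzero Taylor series. A smooth function vanishing almost everywhere on $A$ near $z^*$ has zero Taylor series, since otherwise it would be nonzero on a small open cone with vertex $z^*$. After clearing denominators, the identities obtained below at regular points of $A$ therefore hold in $\mF$.

\emph{Step 2: a linear relation.} Let $z\in A$ be regular. If $\sum_ja_j=0$, then $\sum_ja_jI^j$ is a flow on $Y$. Put $F=\sum_ja_jF_j$, so that
\[
F_{xx}=\sum_ja_j/p_j,\qquad F_{xxx}=-\sum_ja_jq_j/p_j^3 .
\]
When $F_{xx}$ and all $a_j$ are nonzero, Lemma \ref{restrict} applies, and $\hK_Y$ is the critical value of $F$ in $x$. By Lemma \ref{formulas}(a), $F_{xx}^{2k-3}\,\partial_1\cdots\partial_k\hK_Y$ is a polynomial in $a$. It vanishes on a dense subset of the hyperplane $\sum_ja_j=0$, hence on all of it. On the subspace where also $F_{xx}=0$, the same lemma gives
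\[
F_{xxx}^{\,k-2}\prod_{i=1}^k\partial_x\partial_iF=0 .
\]
The $p_j$ are distinct, so no $a_j$ vanishes identically on this subspace. Each $\partial_x\partial_iF$ is a nonzero multiple of some $a_j$. Thus $F_{xxx}=0$ on the subspace, which means that the $d$ points $(1/p_j,\,q_j/p_j^3)$ are collinear. Passing to $\mF$, there are unique $\alpha,\beta\in\mF$ with
\begin{equation}
\label{line}
q_j=\alpha p_j^3+\beta p_j^2,\qquad j=1,\dots,d .
\end{equation}
Any two branches determine $\alpha$ and $\beta$. As $d\geq3$, any given variable is absent from some two branches. So all partial derivatives of $\alpha,\beta$ vanish, and $\alpha,\beta\in\mR$. We claim that $\alpha=\beta=0$.

\emph{Step 3: $Y$ is not a star.} Then some $Y_j$ has more than one edge. Let $e$ be its edge at $u$. We have $p_j=\rho_e+\tilde p$ and $q_j=\sigma_e+\tilde q$, where $\tilde p,\tilde q$ do not involve $y_e$, and $\partial\tilde p/\partial y_f\neq0$ for some $f$. Differentiating \eqref{line} with respect to $y_e$ and $y_f$ gives
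\[
0=(6\alpha p_j+2\beta)\,\rho_e'\,\frac{\partial\tilde p}{\partial y_f}.
\]
Since $p_j$ is not constant, $\alpha=\beta=0$.

\emph{Step 4: $Y$ is a star.} Number its edges $1,\dots,k$. Now \eqref{line} says that the Taylor series of each $g_j$ solves $f''=\alpha f+\beta f'$. Let $\phi$ be the solution with $\phi(0)=0$, $\phi'(0)=1$. Fix nonzero $a_j$ with sum zero. The series $\Psi(s)=\sum_ja_jg_j(y_j+s)/g_j(y_j)\in\mF[[s]]$ solves the same equation and vanishes at $s=0$. So $\Psi=\Psi'(0)\phi$, with $\Psi'(0)=\sum_ja_j/\rho_j\neq0$. Define the multilinear form
\[
\Lambda(f_1,\dots,f_k)=\Res_{s=0}\frac{f_1(s)\cdots f_k(s)}{\phi(s)^{k-1}} .
\]
Lemmas \ref{restrict} and \ref{formulas}(b) give $\Lambda\big(g_1'(y_1+\cdot),\dots,g_k'(y_k+\cdot)\big)=0$ in $\mF$. Comparing coefficients, $\Lambda$ vanishes whenever each $f_j$ is a derivative, of any positive order, of the series $g_j(y_j^*+s)$.

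Suppose $\alpha\neq0$. Then $g_j=(g_j''-\beta g_j')/\alpha$ may be used for $f_j$ as well. The series $g_j,g_j'$ span all solutions of the differential equation, since their Wronskian is $-\rho_j'(g_j')^2\neq0$. So $\Lambda$ vanishes on all $k$-tuples of solutions. But $\Lambda(\phi,\dots,\phi,\phi',\phi')=1$. Hence $\alpha=0$.

Each $g_j'(y_j^*+s)$ is now a nonzero multiple of $\phi'=1+\beta\phi$. Substituting $w=\phi(s)$,
\[
0=\Lambda(\phi',\dots,\phi')=\Res_{w=0}\frac{(1+\beta w)^{k-1}}{w^{k-1}}=(k-1)\beta^{k-2},
\]
so $\beta=0$. This proves the claim.

Thus all $q_j$ vanish in $\mF$. By the choice of $u$, the edge $e_0$ is in series with the rest of its branch $Y_j$. So $q_j$ is $\sigma_{e_0}$ plus terms not involving $y_{e_0}$, and $\sigma_{e_0}'=0$ in $\mF$.
\end{proof}

It remains to pass from this local statement to a global one.

\begin{proposition}
\label{prop}
If $T$ has positive measure, then all $g_e$ are affine.
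\end{proposition}
\begin{proof}
Suppose first that the $g_e$ are analytic. Since $\rho_e'=1$ at the zero of $g_e$, the zeros of $\rho_e'$ are isolated. By Lemma \ref{density} the set $A$ has positive measure, so Lemma \ref{local} applies at some point. Each $\sigma_e$ is therefore constant on $\mR$. It vanishes at the zero of $g_e$, hence everywhere, and so $g_e''=0$.

Now let the $g_e$ be smooth and passive. By Lemma \ref{density} we can fix $t\in T$ such that, for almost every $z_B$, the solution lies in $A$ and is a density point of $A$. Regard $y$ as a function of $z_B$. Then $y(0)=0$, and all $y_e\neq0$ almost everywhere. The open set
\[
O=\{z_B:\ \rho_e'(y_e)\neq0\text{ for all }e\}
\]
contains $0$. Let $O_0$ be the component of $O$ containing $0$. By Lemma \ref{local} and continuity, $\sigma_e'(y_e)=0$ throughout $O$. So on $O_0$ the function $\sigma_e(y_e)$ is constant, equal to $\sigma_e(0)=0$. By \eqref{rho} this gives $g_e(y_e)g_e''(y_e)=0$ and $\rho_e'(y_e)=1$ on $O_0$, and hence on its closure. Thus $O_0$ is closed as well as open, and $O_0=\mR^k$.

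It follows that $g_e''(y_e)=0$ for almost all $z_B$, and so for all $z_B$. The matrix $W=\diag t_eg_e'(y_e)$ is then independent of $z_B$, and so are the vectors $h^i$. Therefore each $y_e$ is a nonzero linear function of $z_B$. It takes every real value, and $g_e''=0$ on $\mR$.
\end{proof}

Returning to arbitrary networks, we arrive at the main result.

\begin{theorem}
\label{thmtwo}
Consider a solvable nonlinear network.
\begin{enumerate}
\item[(a)] Up to a constant, $\hK$ is a sum of terms $\widehat G_{ij}(z_i-z_j)$ with $\widehat G_{ij}''>0$, and of one term $\hK_b(z_{S_b})$ for each essential block $b$. In particular, a network without essential blocks is reducible.
\item[(b)] Let Assumption \ref{ass} hold. There is a relatively closed set $\mathcal E\subset(0,\infty)^m$ of measure zero with the following property. If $t\notin\mathcal E$ and
\[
\hK_t(z_B)=\sum_{\nu=1}^r f_\nu(z_{S_\nu})
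\]
for some sets $S_\nu\subset B$ and arbitrary functions $f_\nu$, then the terminal set of each essential block is contained in one of the $S_\nu$.
\end{enumerate}
Consequently, under Assumption \ref{ass}, the network is reducible for all gains if it has no essential block, and only for a nowhere dense null set of gains otherwise.
\end{theorem}
\begin{proof}
Part (a) was shown after \eqref{split}. For (b), let $b$ be essential and write $\partial_b=\prod_{i\in S_b}\partial_i$. Let $\mathcal E_b$ be the closed set of $t$ for which $\partial_b\hK_t\equiv0$. Split $t=(t_b,t')$ into the gains in $b$ and the others. By \eqref{split}, for $\lambda>0$,
\[
\partial_b\hK_{(\lambda t_b,t')}=\lambda\,\partial_b\hK_{b,t_b}+(\text{a function independent of }\lambda).
\]
By Proposition \ref{prop}, $\partial_b\hK_{b,t_b}\not\equiv0$ for almost every $t_b$. For such $t_b$ and any $t'$, at most one $\lambda$ gives a point of $\mathcal E_b$. By Fubini's theorem in polar coordinates for $t_b$, the set $\mathcal E_b$ is null. Let $\mathcal E$ be the union of the $\mathcal E_b$.

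If no $S_\nu$ contains $S_b$, then every mixed finite difference in all the variables of $S_b$ annihilates each $f_\nu$, and hence $\hK_t$. So $\partial_b\hK_t\equiv0$ and $t\in\mathcal E$.
\end{proof}

\begin{remark}
The Kron reduced graph, together with one hyperedge $S_b$ for each essential block, may thus be called the \emph{Kron reduced hypergraph}. Once the nonlinear edges are marked, the essential blocks are found in linear time \cite{tarjan}. Three terminals of one block form a triangle in the Kron reduced graph. So the acyclic case of \cite{sbh}, and more generally the triangle-free case, is contained in part (a).
\end{remark}

\subsection{Trees}
Deleting a central node of degree one changes $\hK$ by a constant. Two edges meeting at a central node of degree two may be replaced by their series connection, for which the inverse characteristics add (after orienting the two edges alike). For uniformly convex networks, both operations preserve smoothness and uniform convexity. In a tree one may therefore assume that all central nodes have degree at least three. The next result needs no passivity and excludes no gains.

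\begin{theorem}
\label{thmthree}
Consider a uniformly convex network with $C^4$ functions $G_e$, on a tree whose central nodes have degree at least three. It is reducible if and only if $g_e$ is affine for every edge with a central endpoint.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thmtwo}(a). Conversely, suppose the network is reducible, and let $u$ be a central node with potential $x$. Divide the branches at $u$ into three nonempty groups, and give all boundary nodes in group $j$ the potential $s_j$. Eliminating the other central nodes of group $j$ leaves a $C^4$ function $H_j(s_j-x)$. The minimum formula in Section \ref{linear}, and the Cauchy--Schwarz inequality along a path from $u$ to a boundary node, give $H_j''\geq m^{-1}\min_e\inf g_e'>0$.

The star with edge functions $H_1,H_2,H_3$ satisfies condition (ii) of Theorem \ref{thmone}. By Lemma \ref{star}, the $H_j$ are quadratic. Any single branch can be taken as a group, so every branch at every central node has a quadratic function $H$.

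Now let $e$ join $u$ to $v$, and let $H$ belong to the branch at $u$ containing $e$. If $v\in B$, then $H'=g_e$, up to orientation. If $v$ is central, then $(H')^{-1}=g_e^{-1}+(\tilde H')^{-1}$, where $\tilde H$ is the sum of the quadratic functions of the other branches at $v$. In both cases $g_e$ is affine.
\end{proof}

\section{Application to resistor and memristor networks}
\label{sec3}
\subsection{Resistor networks}
In a circuit, $g_e$ gives the current as a function of the voltage, and $G_e$ is the co-content. A gain is a conductance or, for a diode, a saturation current. Theorem \ref{thmtwo} then says that a circuit remains reducible under small independent changes of these values exactly when it has no essential block.

\begin{example}
For a star of $k\geq3$ diodes with currents $t_j(e^{z_j-x}-1)$, put $\tau=\sum_jt_j$ and $\Sigma=\sum_jt_je^{z_j}$. Then $\hK_t=\tau\ln\Sigma-\sum_jt_jz_j$ up to a constant, and
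\[
\partial_1\cdots\partial_k\hK_t=(-1)^{k-1}(k-1)!\;\tau\,\Sigma^{-k}\prod_jt_je^{z_j}\neq0 .
\]
By Theorem \ref{thmtwo}, for almost all gains the same $k$-fold coupling is present in every block with $k$ terminals that consists of linear resistors and at least one diode.
\end{example}

\begin{example}
The exceptional set $\mathcal E$ cannot be dropped, even for uniformly convex networks with one cycle. Join a central node $u$ to the boundary nodes $1,3$ by linear conductances $t_1,t_2$, and a central node $v$ to $2,3$ by $t_3,t_4$. Join $u$ to $v$ by any smooth characteristic $g=G'$ that is not affine. Put $\theta=t_1/(t_1+t_2)$, $\eta=t_3/(t_3+t_4)$ and $r=(t_1+t_2)^{-1}+(t_3+t_4)^{-1}$. Minimizing first with $z_u-z_v$ fixed shows that $\hK$ is a quadratic form plus
\[
\psi\big(\theta z_1-\eta z_2+(\eta-\theta)z_3\big),\qquad \psi(s)=\min_y\Big(G(y)+\frac{(s-y)^2}{2r}\Big).
\]
Since $\psi'(y+rg(y))=g(y)$, the function $\psi$ is not quadratic. By Theorem \ref{thmone} the network is reducible exactly when $\theta=\eta$, that is, when $t_1t_4=t_2t_3$.
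\end{example}

\begin{example}
Uniform convexity cannot be dropped from Theorem \ref{thmthree}. Take a star of three equal saturating resistors
\[
g(y)=2\arctan\big(\sqrt3\,\tanh(\sqrt3\,y/2)\big),\qquad g'=1+2\cos g .
\]
With $c_j(J)=1+2\cos J$, the left side of the reducibility condition \eqref{E} is $-4\sum_j\sin J_j-4\sum_{i<j}\sin(J_i+J_j)$. This vanishes when $J_1+J_2+J_3=0$, so the star is reducible. The example is known: it is the star-triangle relation for the circle pattern functional of \cite{bobenko}; see \cite{bazhanov}. Theorem \ref{thmtwo} shows that almost every change of the gains destroys it.
\end{example}

\subsection{Memristor networks}
As explained in \cite{sbh}, networks of flux-controlled memristors \cite{chua} fit the same model, with fluxes in place of voltages and charges in place of currents. The memductance of an edge is $g_e'$. It is constant precisely when the element is an ordinary resistor. Under Assumption \ref{ass} and for almost all gains, a network of memristors and resistors with zero charge at the central nodes therefore reduces to such a network on its boundary if and only if every element with nonconstant memductance lies in a block with at most two terminals.

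\section{Outlook}
\label{sec4}
The proof of Theorem \ref{thmtwo} rests on exchanging gains for currents. At fixed potentials the mixed derivative of $\hK$ is rational in the currents, so that its vanishing passes to subtrees, where its poles can be computed.

Theorems \ref{thmone} and \ref{thmtwo}(a) hold for all solvable networks in the sense of Definition \ref{nonnet}. Theorem \ref{thmtwo}(b) has been proved only under Assumption \ref{ass}. We do not know whether it holds for edge functions that are merely $C^2$, or for smooth nonanalytic characteristics with internal sources. It would also be of interest to describe the exceptional gains on graphs with cycles, and to bound the error made when an essential block is approximated by two-terminal elements.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

\begin{lemma}
\label{formulas}
Let $F(x,z_1,\dots,z_k)$, $k\geq3$, be of class $C^{k+1}$. Near a point where $F_x=0$ and $F_{xx}\neq0$, let $\widehat F(z)$ be its critical value in $x$.
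\begin{enumerate}
\item[(a)] There is a universal polynomial $P_k$ in the derivatives of $F$ such that
\[
F_{xx}^{2k-3}\,\partial_1\cdots\partial_k\widehat F=-(2k-5)!!\;F_{xxx}^{k-2}\prod_{i=1}^k\partial_iF_x+F_{xx}P_k .
\]
\item[(b)] If $F=\sum_jt_jG_j(y_j)$ with $y_j=z_j-x$, and $\Psi(s)=\sum_jt_jg_j(y_j+s)$, then
\[
\partial_1\cdots\partial_k\widehat F=(-1)^{k-1}(k-2)!\,\Res_{s=0}\frac{\prod_jt_jg_j'(y_j+s)}{\Psi(s)^{k-1}},
\]
where the residue is computed from Taylor expansions in $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Along the critical branch, differentiation in $z_i$ is the operator $\delta_i=\partial_i-(\partial_iF_x/F_{xx})\partial_x$. In particular,
\begin{equation}
\label{second}
\partial_1\partial_2\widehat F=\partial_1\partial_2F-\partial_1F_x\,\partial_2F_x/F_{xx}.
\end{equation}
If $P$ is a polynomial in the derivatives of $F$, then $\delta_i(PF_{xx}^{-r})$ equals $rP\,\partial_iF_x\,F_{xxx}F_{xx}^{-r-2}$ plus a polynomial times $F_{xx}^{-r-1}$. The formula follows by induction.

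(b) This is a form of Lagrange inversion. Both sides depend on finitely many derivatives, so the $G_j$ may be taken to be polynomials. Keep $x$ fixed and let $z$ vary slightly. Then $\Psi$ has one simple zero inside a small circle around $0$, and by \eqref{second},
\[
\partial_1\partial_2\widehat F=-\frac1{2\pi\mathrm i}\oint\frac{t_1g_1'(y_1+s)\,t_2g_2'(y_2+s)}{\Psi(s)}\,ds .
\]
Differentiate under the integral in $z_3,\dots,z_k$, which occur only in $\Psi$.
\end{proof}

Equation \eqref{E} below is, up to a reflection, equation (10) of Adler \cite{adler}, who also reduces it to ordinary differential equations. We give a direct proof of the global consequence needed here.

\begin{lemma}
\label{star}
If a uniformly convex star with three boundary leaves and $C^4$ edge functions is reducible, then its characteristics are affine.
\end{lemma}
\begin{proof}
The $g_j$ are bijections of $\mR$. The functions $c_j=g_j'\circ g_j^{-1}$ are $C^2$ and bounded below by a positive constant. The integral of $1/c_j=(g_j^{-1})'$ diverges at both ends of $\mR$. All currents with $J_1+J_2+J_3=0$ occur. By Lemma \ref{formulas}(b) and $g_j''=c_jc_j'$, the condition $\partial_1\partial_2\partial_3\hK=0$ reads
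\begin{equation}
\label{E}
c_1'(c_2+c_3)+c_2'(c_1+c_3)+c_3'(c_1+c_2)=0\qquad(J_1+J_2+J_3=0),
\end{equation}
with $c_j$ evaluated at $J_j$. Applying $\partial/\partial J_1-\partial/\partial J_2$ gives
\begin{equation}
\label{E2}
c_1''(c_2+c_3)-c_2''(c_1+c_3)+c_3'(c_1'-c_2')=0 .
\end{equation}

Suppose no $c_j$ has a critical point. By \eqref{E}, two derivatives have opposite signs, say $c_2'>0>c_3'$. Fix $J_1$ and let $J_2\to-\infty$. Then $c_2,c_3$ decrease to positive limits, and $|c_2'|+|c_3'|\to0$ along a sequence. So \eqref{E} gives $c_1'(J_1)=0$, a contradiction.

Thus we may assume $c_2'(J^0)=0$. Put $U(J)=c_1(J)+c_2(J^0)$ and $V(J)=c_3(-J-J^0)+c_2(J^0)$. Equation \eqref{E} becomes $U'V=UV'$, so $V$ is a positive multiple of $U$. Equation \eqref{E2} then takes the form $UU''-(U')^2=\mu U+\nu$ with constants $\mu,\nu$. Hence $U$ is $C^3$, and differentiation shows that $(U''+\mu)/U$ is a constant $\lambda$.

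If $\lambda\geq0$, a positive nonconstant solution of $U''=\lambda U-\mu$ grows at least quadratically at one end, which would make $1/c_1$ integrable there. So $c_1,c_3$ are both constant, or are both nonconstant sinusoids plus constants. In either case $c_1$ has a critical point, and the same argument applies to the pair $c_2,c_3$. If all three were nonconstant, choose $J_1$ at a maximum of $c_1$ and $J_2$ at a minimum of $c_2$. The left side of \eqref{E2} would then be negative. So all $c_j$ are constant.
\end{proof}

\begin{thebibliography}{99}
\bibitem{adler} V.E. Adler, Legendre transformations on the triangular lattice, arXiv:solv-int/9808016, 1998.
\bibitem{bazhanov} V.V. Bazhanov, V.V. Mangazeev, S.M. Sergeev, Faddeev--Volkov solution of the Yang--Baxter equation and discrete conformal symmetry, arXiv:hep-th/0703041, 2007.
\bibitem{bobenko} A.I. Bobenko, B.A. Springborn, Variational principles for circle patterns and Koebe's theorem, \emph{Trans. Amer. Math. Soc.} 356, 659--689, 2004.
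\bibitem{chen} Y. Chen, Exact incompressibility and an approximation lower bound for three-terminal power-law networks, arXiv:2612.22878, 2026.
\bibitem{chua} L.O. Chua, Memristor: the missing circuit element, \emph{IEEE Trans. Circuit Theory} 18, 507--519, 1971.
\bibitem{desoer} C.A. Desoer, F.F. Wu, Nonlinear monotone networks, Memorandum ERL-M321, University of California, Berkeley, 1971.
\bibitem{doerfler} F. D\"orfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, \emph{IEEE Trans. Circuits Syst. I} 60, 150--163, 2013.
\bibitem{klimm} M. Klimm, M.E. Pfetsch, R. Raber, M. Skutella, Reduction of potential-based flow networks, \emph{Math. Oper. Res.} 48, 2287--2303, 2023.
\bibitem{kron} G. Kron, \emph{Tensor Analysis of Networks}, Wiley, 1939.
\bibitem{kuehn} C. Kuehn, F. Murphy, Emergent higher-order structure from fast adaptive networks, arXiv:2603.19382, 2026.
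\bibitem{vds10} A.J. van der Schaft, Characterization and partial synthesis of the behavior of resistive circuits at their terminals, \emph{Systems Control Lett.} 59, 423--428, 2010.
\bibitem{sbh} A.J. van der Schaft, B. Besselink, A.-M. Huijzer, Kron reduction of nonlinear networks, arXiv:2403.00400, 2024.
\bibitem{tarjan} R.E. Tarjan, Depth-first search and linear graph algorithms, \emph{SIAM J. Comput.} 1, 146--160, 1972.
\bibitem{waarde} H.J. van Waarde, B. Scellier, E.T. Nguyen, Target-clamped contrastive learning in nonlinear resistive networks with monotone elements, arXiv:2611.24162, 2026.
\end{thebibliography}

\end{document}
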